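# Aggregation via convexly penalized empirical risk minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Lecué and Mendelson obtained the optimal aggregation rate $(\log M)/n$ for $M$ bounded functions by minimizing the empirical risk over a convex set chosen from a labelled pilot sample. We study what such a pilot has to contain. For the squared loss, and when $M$ and $n/(N+1)$ are large, every convex penalty on the weights that is chosen from $N$ observations can incur an error of order $\min\{M/n,1/\sqrt{n(N+1)}\}$, along its entire regularization path. This is sharp up to logarithmic factors, and the labels of the pilot are not needed. For Lipschitz, strongly convex losses, a linear penalty computed from $N\le n$ design points has error at most $1/\sqrt{nN}$ up to logarithmic factors. Once $N\ge n\log^4(MN)$, a penalty of this kind attains the optimal rate.

**Mathematics Subject Classification** 62G08 · 62C20

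## 1 Introduction

This article determines, up to logarithmic factors, how much data is needed to repair empirical minimization in a convex hull by means of a convex penalty.

Let $(X_i,Y_i)_{i\ge1}$ be independent copies of a pair $(X,Y)\in\Omega\times\mathbb R$ with law $\nu$, and let $\mu$ be the law of $X$. Fix a dictionary $F=\{f_1,\dots,f_M\}$ of $M\ge2$ functions bounded by $b$, and put $f_\theta=\sum_k\theta_kf_k$. For a loss $\ell$, write
$$R(f)=\mathbb E\ell(f(X),Y),\qquad R_n(f)=\frac1n\sum_{i=1}^n\ell(f(X_i),Y_i).$$
The error of an aggregate $\tilde f$ is $R(\tilde f)-\min_FR$. For the squared loss its optimal order is $(\log M)/n$ [20].

Answering a question of Massart, Lecué and Mendelson [12] showed that the minimizer of $R_n$ in $\mathrm{conv}(F)$ can have error $c/\sqrt n$. They recovered the optimal rate by spending half of the sample on discarding elements of $F$, and then minimizing in the convex hull of the rest. Both methods belong to the following family.

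**Definition 1.1** A *convex two-stage procedure with pilot size $N\ge0$* consists of a fixed set $J$ of $N$ indices and a rule assigning to $(X_i,Y_i)_{i\in J}$ a proper convex function $\Phi:\mathbb R^M\to(-\infty,\infty]$. Its output is $f_{\hat\theta}$, where $\hat\theta$ minimizes $R_n(f_\theta)+\Phi(\theta)$. The rule may depend on $F$, $\ell$ and $n$, but not on $\nu$. The set $J$ may or may not meet $\{1,\dots,n\}$.

Fixed convex constraints and the usual $\ell_1$, ridge and entropy penalties have $N=0$. The procedure of [12] has $N=n$, and its pilot relies on the labels to decide which functions are almost optimal.

**Question 1.2** *How large must the pilot be, and must it be labelled?*

Our first result is that a small pilot cannot work, however it is used and however the penalty is scaled afterwards.

**Theorem A** *There are absolute constants $c_1,c_2>0$ with the following property. Let $M\ge c_1$ and $n\ge c_1(N+1)$, and let $\ell$ be the squared loss. There are a dictionary of $M$ functions and a function $T$, all with values in $[0,1]$, such that for every convex two-stage procedure with pilot size $N$, some $\mu$ satisfies the following with $Y=T(X)$. With probability at least $3/4$, for all $t>0$, every minimizer $\hat\theta$ of $R_n(f_\theta)+t\Phi(\theta)$ has*
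$$R(f_{\hat\theta})\ge\min_FR+c_2\min\Big\{\frac Mn,\frac1{\sqrt{n(N+1)}}\Big\}.$$

Thus the $1/\sqrt n$ lower bound of [12] holds for every data-independent convex penalty, even if an oracle chooses the tuning parameter. Taking $M$ of order $\sqrt{n/(N+1)}$ shows that a pilot size which permits the optimal rate for all $M$ must satisfy $N+1\ge cn$.

Our second result is that the pilot need not contain any information about $Y$. We assume that, for every $y$ in the range of $Y$,
$$u\mapsto\ell(u,y)\text{ is $L$-Lipschitz and }u\mapsto\ell(u,y)-\kappa u^2\text{ is convex on }[-b,b],\tag{1.1}$$
where $\kappa>0$. Assumption 4.1 of [12], applied to constant functions, implies (1.1).

**Theorem B** *Assume (1.1), let $n,N\ge1$, and put $m=\max\{n,N\}$ and $\Lambda=\log(Mm)$. There is a vector $p\in\mathbb R^M$, computed from $F,L,n$ and $X_1,\dots,X_N$ alone, with the following property. For $0<x\le\Lambda^2$, with probability at least $1-2e^{-x}$, every minimizer $\hat\theta$ of $R_n(f_\theta)+\langle p,\theta\rangle$ over the simplex satisfies*
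$$R(f_{\hat\theta})\le\min_FR+\frac{cL^2}{\kappa}\Big(\frac{\log M+x}{n}+\frac{\Lambda^4\log M}{\sqrt{mN}}\Big),\tag{1.2}$$
*where $c$ is an absolute constant.*

If $N\ge n\log^4(MN)$, this is the optimal rate. So empirical minimization in the *whole* convex hull becomes optimal once each $f_k$ is charged a price $p_k$, set from unlabelled points. With no additional data, that is, for $N=n$, the bound loses a factor $\log^4(Mn)$. We do not know whether that factor can be removed.

For the squared loss and bounded $Y$, unpenalized minimization in $\mathrm{conv}(F)$ has error $O(M/n)$ at fixed confidence [11]. Together with (1.2), this shows that Theorem A is sharp within a factor $\log^5(Mn)$ throughout the range $1\le N\le n/c_1-1$.

The closest earlier lower bounds concern unpenalized minimization in the convex hull [6,12,13] and penalized selection of one element of $F$ [7]. Limitations of convex penalties in sparse or high-dimensional linear regression were studied in [4,5].

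On the positive side, the star algorithm [1] and the procedures of [7,12] minimize over sets that depend on the labels. $Q$-aggregation [6,14] is also optimal. For the squared loss it adds to $R_n$ a multiple of the empirical variance $\sum_k\theta_k\|f_k-f_\theta\|_n^2$, which is label-free but *concave*. Exponential weights at a large constant temperature are optimal in expectation, though not in deviation [10]. We know of no published convex, label-free penalty that gives the optimal rate for arbitrary bounded dictionaries in random design.

Section 2 describes the ideas and Sect. 3 collects the tools. Theorem B is proved in Sect. 4 and Theorem A in Sect. 5.

As for notation, $c,c_1,\dots$ are positive absolute constants that may vary between occurrences, while $C_0$ and $C_1$ stay fixed. We write $\Delta$ for the simplex, $e_k$ for its vertices and $|\cdot|$ for the Euclidean norm. $P$ is expectation under $\nu$ and $P_r$ is the empirical mean over the first $r$ pairs. Finally, $\|h\|^2=Ph^2$ and $\|h\|_r^2=P_rh^2$.

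## 2 The role of the design in convex penalization

This section is informal. The example in [12] places the best function at the centre of many others, so that their convex hull contains a ball of large dimension in which to fit noise. A penalty can prevent this only if it is cheaper at the centre than at the surrounding functions.

Which function lies at the centre is determined by $\mu$. We shall construct a dictionary in which any of many elements can play that role. The adversary picks the one near which $\Phi$ is most expensive, and convexity then makes moving towards the others free. Placing the construction on a set of mass about $1/N$ hides it from the pilot.

When $\mu$ is known, let the functions compete on pure noise, and set the prices so that each wins with probability at least $1/M$. The distance from the noise to a subdifferential of the penalty is known to govern the risk of convex denoising [19]. Here, concentration of measure shows that typical noise is close to noise on which a given $f_j$ wins, at a cost of order $\log M$. This holds for every $j$, so there is no need to know which function is best.

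It remains to replace $\mu$ by an empirical measure. A uniform bound over $\mathrm{conv}(F)$ would require about $n^2$ points. However, a convex set of Gaussian measure $1/M$ can be thin in only $O(\log M)$ directions. Outside those directions, prices calibrated to Gaussian noise dominate a weighted $\ell_1$ norm centred at $f_j$. This allows us to verify the relevant geometry on combinations of $O(\log M)$ functions.

## 3 Preliminaries from probability theory

We use two comparison theorems. The first is the one-sided contraction inequality established in the proof of [15, Theorem 4.12]. Below, the $\varepsilon_i$ are independent random signs.

**Theorem 3.1** *Let $H$ be convex and nondecreasing, and let the $\varphi_i$ be $1$-Lipschitz with $\varphi_i(0)=0$. For bounded $T\subset\mathbb R^{n+1}$,*
$$\mathbb EH\Big(\sup_{t\in T}\Big[t_0+\sum_{i=1}^n\varepsilon_i\varphi_i(t_i)\Big]\Big)\le\mathbb EH\Big(\sup_{t\in T}\Big[t_0+\sum_{i=1}^n\varepsilon_it_i\Big]\Big).$$

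**Theorem 3.2** ([9, Theorem 4]; see [8] for the vector form) *Let $P^\circ$ and $P^*$ be the empirical distributions of $n\le N$ uniform draws from $\{1,\dots,N\}$, without and with replacement respectively. Then $\mathbb EH(P^\circ)\le\mathbb EH(P^*)$ for every convex $H:\mathbb R^N\to\mathbb R$.*

Let $U=(U_1,\dots,U_n)$ have i.i.d. coordinates. Given a point $u$, form $U'$ by independently keeping each $u_i$ with probability $1/2$ and otherwise replacing it by a fresh copy of $U_1$. Put $\mathsf Tg(u)=\mathbb Eg(U')$. The next lemma is a case of reverse hypercontractivity [18], and we include its short proof.

**Lemma 3.3** *If $g\ge0$ is bounded and $\mathbb Eg(U)>0$, then $\mathbb E[1/\mathsf Tg(U)]\le(\mathbb E\sqrt{g(U)})^{-2}$.*

*Proof* For $n=1$, normalize $\mathbb Eg=1$ and put $a=\mathbb E\sqrt g$. Then
$$\frac1{\mathsf Tg}=1-\frac{g-1}2+\frac{(g-1)^2}{2(1+g)}\le1-\frac{g-1}2+(\sqrt g-1)^2.$$
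The right side has mean $3-2a\le a^{-2}$. In other words, $\|\mathsf Tg\|_{L_{-1}}\ge\|g\|_{L_{1/2}}$.

For general $n$, apply this in the first coordinate. By concavity of $g\mapsto\|g\|_{L_{1/2}}$, moving the remaining averaging operators outside that norm can only decrease it. Conclude by induction. □

We use the lemma to turn an unlikely event into a high probability bound. A similar use of reverse hypercontractivity appears in information theory [17].

**Lemma 3.4** *Suppose that $|w_\theta|\le2$ and $\mathbb Ew_\theta(U_1)=0$ for all $\theta$, and that the event*
$$A=\Big\{\sum_iw_\theta(U_i)\le q_\theta\text{ for all }\theta\Big\}$$
*has probability at least $1/M$. Then, for $0<s\le1/2$,*
$$\mathbb E\exp\sup_\theta\Big[\frac s2\sum_iw_\theta(U_i)-sq_\theta-\frac{s^2}2\sum_i\big(w_\theta^2(U_i)+\mathbb Ew_\theta^2\big)\Big]\le M^2.$$

*Proof* Fix $u$ and $\theta$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,
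$$\mathsf T1_A(u)\le e^{sq_\theta}\prod_i\mathbb Ee^{-sw_\theta(U_i')}\le\exp\Big[sq_\theta-\frac s2\sum_iw_\theta(u_i)+\frac{s^2}2\sum_i\big(w_\theta^2(u_i)+\mathbb Ew_\theta^2\big)\Big].$$
Hence the integrand in the statement is at most $1/\mathsf T1_A(U)$, and Lemma 3.3 applies. □

The last tool counts the thin directions of a convex set.

**Lemma 3.5** *Suppose that $C=\{z\in\mathbb R^N:\langle z,a_k\rangle\le q_k\text{ for all }k\}$ has standard Gaussian measure at least $1/M$. There are a vector $v$ with $|v|^2\le2\log M$ and an orthogonal projection $\Pi$ with $\dim\ker\Pi\le4\log M$ such that*
$$q_k\ge\langle v,a_k\rangle+\tfrac12|\Pi a_k|\quad\text{for all }k.$$

*Proof* Let $\xi$ be a standard Gaussian vector conditioned on $C$. Denote its mean by $v$, its covariance by $\Gamma$, and the eigenvalues of $\Gamma$ by $\gamma_i$. The relative entropy of $\xi$ with respect to the standard Gaussian is at most $\log M$. Since Gaussians maximize entropy at given covariance,
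$$|v|^2+\sum_i(\gamma_i-1-\log\gamma_i)\le2\log M.$$
Every summand is nonnegative, and exceeds $1/2$ if $\gamma_i\le1/4$. Let $\Pi$ project onto the eigenvectors with $\gamma_i>1/4$.

If $a_k=0$, then $q_k\ge0$ because $C$ is nonempty. Otherwise, $q_k-\langle\xi,a_k\rangle$ is nonnegative and has a log-concave density. The standard deviation of such a variable is at most its mean [3]. Thus $q_k-\langle v,a_k\rangle\ge\langle\Gamma a_k,a_k\rangle^{1/2}\ge|\Pi a_k|/2$. □

## 4 The label-free aggregation procedure

The prices are dual variables of a semi-discrete transport problem. Their existence is classical; see [2].

**Lemma 4.1** *Let $Z$ be an integrable random vector in $\mathbb R^M$. The function*
$$\Psi(p)=\mathbb E\max_k(Z_k-p_k)+\frac1M\sum_kp_k$$
*attains its minimum. Every minimizer satisfies, for each $j$,*
$$\Pr(Z_k-Z_j\le p_k-p_j\text{ for all }k)\ge1/M.\tag{4.1}$$

*Proof* $\Psi$ is convex, continuous and invariant under adding a constant to all coordinates. When $\min_kp_k=0$, we have $\Psi(p)\ge M^{-1}\sum_kp_k-\mathbb E\|Z\|_\infty$. Hence a minimizer exists. The right derivative of $t\mapsto\Psi(p-te_j)$ at $0$ equals the probability in (4.1) minus $1/M$, and is nonnegative at a minimizer. □

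Call the minimizer of least Euclidean norm the *price vector* of $Z$. Conditionally on $X_1,\dots,X_N$, let $p^G$ and $p^R$ be the price vectors of
$$Z^G_k=\frac1{\sqrt N}\sum_{i=1}^Ng_if_k(X_i),\qquad Z^R_k=\frac1n\sum_{i=1}^n\varepsilon_if_k(X_{I_i}).$$
Here the $g_i$ are standard Gaussian, the $I_i$ are uniform on $\{1,\dots,N\}$, and all auxiliary variables are independent. Both price vectors are symmetric functions of $X_1,\dots,X_N$. They are measurable, being the limits as $\eta\downarrow0$ of the minimizers of $\Psi(p)+\eta|p|^2$.

Theorem B takes the following explicit form.

**Theorem 4.2** *For a suitable absolute constant $C_1$, the conclusion of Theorem B holds with*
$$p=L\big(\lambda p^G+8\cdot1_{\{N>n\}}\,p^R\big),\qquad\lambda=\frac{C_1\Lambda^2}{\sqrt m}.$$

By rescaling we assume $b=L=1$. Then (1.1) forces $\kappa\le1/2$. Let $f_j$ minimize $R$ in $F$, and for $\theta\in\Delta$ put
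$$a_k=f_k-f_j,\qquad h_\theta=\sum_k\theta_ka_k,\qquad\mathcal L_\theta=\ell(f_\theta(X),Y)-\ell(f_j(X),Y).$$
For any vector $p$, write $p[\theta]=\langle p,\theta\rangle-p_j$. Our aim is to bound $P\mathcal L_{\hat\theta}$.

Compare $\hat\theta$ with $(1-t)\hat\theta+te_j$, use strong convexity and let $t\downarrow0$. This gives
$$P_n\mathcal L_{\hat\theta}+\kappa P_nh_{\hat\theta}^2+p[\hat\theta]\le0.\tag{4.2}$$

The next lemma passes from $n$ to $N$ observations without any logarithmic loss. The labels $Y_{n+1},\dots,Y_N$ occur only in the analysis. The symmetrization with a quadratic offset follows [16].

**Lemma 4.3** *Let $N>n$, put $\psi_\theta=\mathcal L_\theta+\frac\kappa2h_\theta^2$, and define*
$$S=\sup_{\theta\in\Delta}\Big[(P_N-P_n)\psi_\theta-\frac\kappa4(P_n+P_N)h_\theta^2-8p^R[\theta]\Big].$$
*Then $\mathbb E\exp(\kappa nS/256)\le M^2$.*

*Proof* Both $P_N$ and $p^R$ are invariant under permutations of the $N$ pairs. By exchangeability, we may fix those pairs and treat $P_n$ as a sample drawn from them without replacement. As $S$ is convex in $P_n$, Theorem 3.2 allows us to replace $P_n$ by a sample $P^*$ drawn with replacement, with indices $I_1,\dots,I_n$. Denote the resulting supremum by $S^*$.

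If $P^{**}$ is an independent copy of $P^*$, then
$$S^*\le\mathbb E^{**}\sup_\theta\Big[(P^{**}-P^*)\psi_\theta-\frac\kappa8(P^*+P^{**}+P_N)h_\theta^2-8p^R[\theta]\Big].$$
Exchange the $i$th draws of the two samples according to $\varepsilon_i$, and split the supremum into two identically distributed parts. By the Jensen and Cauchy–Schwarz inequalities, $\mathbb Ee^{tnS^*}\le\mathbb Ee^{2tnS'}$ for $t>0$, where
$$S'=\sup_\theta\Big[\frac1n\sum_i\varepsilon_i\psi_\theta(X_{I_i},Y_{I_i})-\frac\kappa{16}(P^*+P_N)h_\theta^2-4p^R[\theta]\Big].$$

At each point, $\psi_\theta$ is a $2$-Lipschitz function of $h_\theta$ that vanishes at $0$. By Theorem 3.1 we may replace $\psi_\theta$ by $2h_\theta$. Set $t=\kappa/256$ and $s=8t$. The exponent becomes exactly that of Lemma 3.4, with
$$U_i=(\varepsilon_i,I_i),\qquad w_\theta(U_i)=\varepsilon_ih_\theta(X_{I_i}),\qquad q_\theta=np^R[\theta].$$
The hypothesis of that lemma is (4.1) for $Z^R$. □

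We now pass from empirical to true means. Identify a function $a$ with the vector $N^{-1/2}(a(X_i))_{i\le N}$, whose Euclidean norm is $\|a\|_N$. The following estimate is uniform in $\Pi$, which may therefore depend on the data.

**Lemma 4.4** *Let $r\ge N$, $\Lambda\ge\log(Mr)$ and $\tau=\Lambda/\sqrt N$. Let $\varphi_\theta=\varphi(h_\theta(X),X,Y)$, where $\varphi$ is $1$-Lipschitz in its first argument and vanishes when that argument is $0$. With probability at least $1-e^{-\Lambda^2}$, for every $\theta\in\Delta$ and every orthogonal projection $\Pi$ of $\mathbb R^N$ with $\dim\ker\Pi\le4\log M$,*
$$|(P-P_r)\varphi_\theta|\le C_0\frac\Lambda{\sqrt r}\big(\|h_\theta\|_N+\Lambda W_\theta\big),\qquad\text{where }W_\theta=\tau+\sum_k\theta_k|\Pi a_k|.$$

*Proof* Put $d=\lfloor4\log M\rfloor+1\le6\Lambda$. Let $\mathcal A$ consist of the functions $\sum_k\beta_ka_k$ with $|\beta_k|\le1$ and at most $d$ nonzero coefficients. Let $\mathcal A_0$ be the subset with coefficients in $r^{-1}\mathbb Z$. These functions are bounded by $2d$, and $\log|\mathcal A_0|\le c\Lambda^2$. Define the deterministic set
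$$K=\mathrm{conv}\{\bar u:u\in\mathcal A_0\},\qquad\bar u=\frac u{\|u\|+d\tau}.$$
Note that $0\in K$, $\|\bar u\|\le1$ and $\|\bar u\|_\infty\le2\sqrt r/\Lambda$. We first place $h_\theta$ in a multiple of $K$, and then bound the empirical process on such multiples.

Chernoff's inequality gives
$$\Pr\big(\|u\|_N^2\le\|u\|^2/2\big)\le\exp\big(-N\|u\|^2/(32d^2)\big).$$
Hence, with probability at least $1-\frac12e^{-\Lambda^2}$, all $u\in\mathcal A_0$ satisfy $\|u\|\le2\|u\|_N+cd\tau$. Each element of $\mathcal A$ is a convex combination of elements of $\mathcal A_0$ within uniform distance $2d/r\le cd\tau$ of it. On this event, therefore,
$$u\in c(\|u\|_N+d\tau)K\quad\text{for all }u\in\mathcal A.\tag{4.3}$$

Fix $\Pi$, and put $w_k=|\Pi a_k|+\tau$ and $y_k=(I-\Pi)a_k/w_k$. The $y_k$ span a space of dimension at most $d-1$. Choose among them a basis $(y_l)_{l\in B}$ of that space with maximal volume. By Cramer's rule, $y_k=\sum_{l\in B}\beta_{kl}y_l$ with $|\beta_{kl}|\le1$. Define the functions
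$$u_k=\frac\tau{w_k}a_k-\sum_{l\in B}\beta_{kl}\frac\tau{w_l}a_l,\qquad u_0=\sum_{l\in B}\Big(\sum_k\frac{\theta_kw_k}{W_\theta}\beta_{kl}\Big)\frac\tau{w_l}a_l.$$
They all belong to $\mathcal A$, since $w_k\ge\tau$, $\sum_k\theta_kw_k=W_\theta$, and $u_k=0$ for $k\in B$. Moreover, pointwise on $\Omega$,
$$h_\theta=\sum_{k=1}^M\frac{\theta_kw_k}\tau u_k+\frac{W_\theta}\tau u_0.$$

For $k\ge1$ we have $(I-\Pi)u_k=0$, so $\|u_k\|_N=|\Pi u_k|\le d\tau$. The last display then gives $(W_\theta/\tau)\|u_0\|_N\le\|h_\theta\|_N+dW_\theta$. Applying (4.3) to each term, we obtain
$$h_\theta\in c(\|h_\theta\|_N+dW_\theta)K.\tag{4.4}$$

For $t>0$, let $D_t=\sup\{(P-P_r)\varphi_\theta:h_\theta\in tK\}$, and put $\rho=\Lambda/(4\sqrt r)$. Since $2\rho\|\bar u\|_\infty\le1$, symmetrization and Theorem 3.1 yield
$$\mathbb Ee^{\rho rD_t/t}\le\sum_{u\in\mathcal A_0}\mathbb E\exp\Big(2\rho\sum_{i=1}^r\varepsilon_i\bar u(X_i)\Big)\le|\mathcal A_0|e^{4\rho^2r}\le e^{c\Lambda^2}.$$
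The same holds for $-\varphi$.

Because $\tau\le W_\theta\le2+\tau$ and $\|h_\theta\|_N\le2$, the factors in (4.4) range over at most $c\Lambda$ dyadic scales. By Markov's inequality and a union bound, with probability at least $1-\frac12e^{-\Lambda^2}$ we have $D_t\le ct\Lambda/\sqrt r$ at all these scales and for both signs. Together with (4.4), this proves the lemma. □

*Proof of Theorem 4.2* By (4.1) for $Z^G$, Lemma 3.5 applies with $q_k=p^G_k-p^G_j$. For the resulting projection $\Pi$, and with $\tau=\Lambda/\sqrt N$,
$$p^G[\theta]\ge\tfrac12(W_\theta-\tau)-\sqrt{2\log M}\,\|h_\theta\|_N\quad\text{for all }\theta\in\Delta.$$

Set $C_1=12C_0$, and let $\varphi$ be as in Lemma 4.4 but $3$-Lipschitz. Apply that lemma to $\varphi/3$ with $r=m$, and recall that $\Lambda\ge\log M\ge\log2$. With probability at least $1-e^{-\Lambda^2}$, for all $\theta\in\Delta$,
$$(P-P_m)\varphi_\theta-\lambda p^G[\theta]\le\lambda\Big(\frac\tau2-\frac{W_\theta}4+2\sqrt{\log M}\,\|h_\theta\|_N\Big).\tag{4.5}$$
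From now on $\theta=\hat\theta$, and we omit the subscript.

Suppose first that $N>n$. Inequality (4.2) and the definition of $S$ imply
$$P_N\mathcal L+\frac\kappa4\|h\|_N^2+\lambda p^G[\hat\theta]\le S.$$
Add (4.5) with $\varphi=\mathcal L$, and maximize over $\|h\|_N$. This gives
$$P\mathcal L\le S+\frac{\lambda\tau}2+\frac{4\lambda^2\log M}\kappa\le S+\frac{c\Lambda^4\log M}{\kappa N}.$$
By Lemma 4.3, $S\le256(2\log M+x)/(\kappa n)$ with probability at least $1-e^{-x}$. This proves (1.2) in the first case.

Suppose now that $N\le n$. Combining (4.2) with (4.5) for $\varphi=\mathcal L+\kappa h^2$ gives
$$P\mathcal L+\kappa\|h\|^2\le\lambda\Big(\frac\tau2-\frac W4+2\sqrt{\log M}\,\|h\|_N\Big).\tag{4.6}$$
Apply Lemma 4.4 again, with $r=N$ and $\varphi=h^2/4$. Outside a further event of probability $e^{-\Lambda^2}$,
$$\|h\|_N^2\le\|h\|^2+4C_0\tau(\|h\|_N+\Lambda W).$$
Since $W\ge\tau$, this implies $\|h\|_N^2\le2\|h\|^2+c\tau\Lambda W$. Consequently,
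$$2\sqrt{\log M}\,\|h\|_N\le3\sqrt{\log M}\,\|h\|+\frac W4+c\tau\Lambda\log M.$$
Substitute this in (4.6) and maximize over $\|h\|$ to get
$$P\mathcal L\le\frac{9\lambda^2\log M}{4\kappa}+c\lambda\tau\Lambda\log M\le\frac{c\Lambda^4\log M}{\kappa\sqrt{nN}}.$$
In both cases the exceptional probability is at most $2e^{-x}$, because $x\le\Lambda^2$. □

**Remark 4.5** If $\mu$ is known, define $p^R$ using independent draws from $\mu$ and take $p=8Lp^R$. The proof of Lemma 4.3 then applies with $P$ in place of $P_N$, without Theorem 3.2. For every $x>0$, the error is at most $256L^2(2\log M+x)/(\kappa n)$ with probability at least $1-e^{-x}$.

## 5 The lower bound

We construct one dictionary and one noiseless target, and vary only the marginal. Put
$$q=\frac1{10(N+1)},\qquad D=\min\Big\{M,\Big\lfloor\sqrt{nq/200}\Big\rfloor\Big\}.$$
By the choice of $c_1$ in Theorem A, we may assume that $D$ exceeds any given absolute constant. Let
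$$\Omega=\{0,1,\dots,M\}\cup\big(\{1,\dots,D\}\times\{-1,1\}^D\big).$$
On the first part, set $f_k(i)=1_{\{i=k\}}$ and $T(i)=0$. The points $1,\dots,M$ will have no mass and serve only to make the functions distinct. On the second part, set $f_k=0$ for $k>D$, and
$$f_k(j,\sigma)=\frac{1+\sigma_k1_{\{k\ne j\}}}2\quad(k\le D),\qquad T(j,\sigma)=\frac{1+\sigma_j}2.$$

For $j\le D$, let $\mu_j$ put mass $1-q$ at $0$ and spread mass $q$ uniformly over the points $(j,\sigma)$. Define an affine map $z^j:\mathbb R^M\to\mathbb R^D$ by
$$z^j_k(\theta)=\theta_k\quad(k\ne j),\qquad z^j_j(\theta)=\sum_{k\le D}\theta_k-1.$$
If $\sigma$ is uniform on the cube, so is the vector $\omega$ given by $\omega_j=\sigma_j$ and $\omega_k=\sigma_j\sigma_k$ for $k\ne j$. The loss of $f_\theta$ at $(j,\sigma)$ is $\frac14(\langle z^j(\theta),\omega\rangle-1)^2$. Thus, under $\mu_j$, the function $f_j$ is the best in $F$ and
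$$R(f_\theta)-\min_FR=\frac q4|z^j(\theta)|^2.\tag{5.1}$$

Suppose that $r\ge1$ of the points $X_1,\dots,X_n$ differ from $0$. Let $\zeta$ and $\Sigma$ be the averages of $\omega$ and $\omega\omega^{\mathsf T}$ over those points. Then
$$R_n(f_\theta)=\frac r{4n}\big(1+Q(z^j(\theta))\big),\qquad Q(z)=\langle\Sigma z,z\rangle-2\langle\zeta,z\rangle.\tag{5.2}$$

**Lemma 5.1** *Put $a=\sqrt{D/r}$ and $G=\{k\ne j:\zeta_k\ge1/(2\sqrt r)\}$. If $D$ is large enough, then with probability at least $0.85$ under $\mu_j$,*
$$\frac{nq}2\le r\le2nq,\qquad\|\Sigma\|_{\rm op}\le2,\qquad|\zeta|\le2a,\qquad|G|\ge\frac D4.$$

*Proof* Since $nq\ge200D^2$, the first condition holds with probability at least $0.95$. Condition on such a value of $r$, so that $r\ge100D^2$.

We have $\mathbb E\|\Sigma-I\|_{HS}^2\le D^2/r\le0.01$, so the second condition fails with probability at most $0.01$. The coordinates of $\zeta$ are independent, $\mathbb E|\zeta|^2=a^2$ and $\mathrm{Var}|\zeta|^2\le2D/r^2$. Hence the third condition fails with probability at most $2/(9D)$.

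By the central limit theorem, for large $r$ each $k\ne j$ belongs to $G$ with probability at least $0.3$. These events are independent, so the probability that the last condition fails tends to $0$ as $D$ grows. □

Since $D/n\ge c\min\{M/n,1/\sqrt{n(N+1)}\}$, the following statement implies Theorem A.

**Theorem 5.2** *For every convex two-stage procedure with pilot size $N$, there is $j\le D$ such that under $\mu_j$, with probability at least $3/4$, the following holds. For all $t>0$, every minimizer $\hat\theta$ of $R_n(f_\theta)+t\Phi(\theta)$ satisfies $R(f_{\hat\theta})\ge\min_FR+cD/n$.*

*Proof* Let $\Phi_0$ be the penalty chosen when every pilot observation equals $(0,0)$. Under each $\mu_j$, we have $\Phi=\Phi_0$ with probability at least $1-Nq\ge0.9$. Put
$$\rho=\frac1{2000}\sqrt{\frac D{2nq}},\qquad B_k=\{\theta:|z^k(\theta)|\le\rho\}\quad(k\le D),$$
and choose $j$ maximizing $\inf_{B_j}\Phi_0\in[-\infty,\infty]$.

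With probability at least $3/4$ under $\mu_j$, we have $\Phi=\Phi_0$ and the conclusions of Lemma 5.1 hold. In particular, $\rho\le a/2000$. By (5.1), it suffices to show that on this event no minimizer lies in $B_j$.

Suppose that $\hat\theta\in B_j$ is a minimizer for some $t>0$. Then $\Phi_0(\hat\theta)$ is finite. Given $\eta>0$, the choice of $j$ provides points $\theta^k\in B_k$ with $\Phi_0(\theta^k)\le\Phi_0(\hat\theta)+\eta$. Put $w=1/(16\sqrt r)$, so that $wD\le1/16$, and set
$$\theta'=(1-w|G|)\hat\theta+w\sum_{k\in G}\theta^k.$$
By convexity,
$$\Phi_0(\theta')\le\Phi_0(\hat\theta)+\eta.\tag{5.3}$$

We next locate $z^j(\theta')$. Fix $k\in G$ and write $y=z^k(\theta^k)$, so that $|y|\le\rho$. The vector $z^j(\theta^k)$ has $j$th coordinate $y_k$ and $k$th coordinate $1+y_k-\sum_{l\ne k}y_l$. Its other coordinates agree with those of $y$. Therefore
$$z^j(\theta^k)=(1+\delta_k)e_k+v_k,\qquad|\delta_k|\le\sqrt D\rho,\qquad|v_k|\le\rho.$$
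The vectors $\delta_ke_k$ are orthogonal, so their sum has norm at most $D\rho$. As $z^j$ is affine, it follows that
$$z^j(\theta')=w1_G+v,\qquad|v|\le\rho+2wD\rho\le2\rho.$$

Lemma 5.1 now gives
$$Q(z^j(\theta'))\le4w^2|G|+4|v|^2-\frac{w|G|}{\sqrt r}+2|v||\zeta|\le-\frac{3a^2}{256}+16\rho^2+8\rho a.$$
On the other hand, $Q(z^j(\hat\theta))\ge-2\rho|\zeta|\ge-4\rho a$. Using $\rho\le a/2000$ and (5.2), we conclude that
$$R_n(f_{\theta'})\le R_n(f_{\hat\theta})-\frac r{4n}\cdot\frac{a^2}{200}=R_n(f_{\hat\theta})-\frac D{800n}.$$
For $t\eta<D/(800n)$, this and (5.3) contradict the minimality of $\hat\theta$. □
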